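# The cost of using a known variance function in high-dimensional sparse heteroscedastic linear models

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider $s$-sparse linear regression with $N$ observations, $n$ predictors, and conditionally Gaussian errors whose variance $g(X_i,\beta^*)$ is a known function of the regression vector. Following Wang and Loh, we assume that the variances are bounded above and below, and that the first two partial derivatives of $g$ in $\beta$ are bounded. We ask at how many parameter values $g$ must be evaluated, in the worst case, to match the error bound of the Lasso weighted by the true variances.

For standard Gaussian design, a large fixed ratio of the variance bounds, and $s\log n\lesssim N\le n^{1-\gamma}$, we determine the order of the exponent. Polynomially many evaluations suffice when $N\gtrsim s^2\log n$. Below that sample size, the required number is $\exp\{\Theta((s\log n)^2/N)\}$. With fewer evaluations, no estimator improves on the worst-case rate of the unweighted Lasso or uniformly attains the limit law of the Wang–Loh one-step estimator. We also give a closed-form $g$ for which attaining that limit law in polynomial time, with $N=o(s^2\log n)$ and $n=N^6$, would solve a sparse parity problem.

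## 1 Introduction

When regression errors have unequal variances, precise observations deserve more weight. If the variances are a known function of the unknown coefficients, the textbook recipe is to fit without weights, substitute the fit into the variance function, and fit again. In fixed dimension this is asymptotically as good as using the true weights [5, 10]. In high dimensions the first fit is much less accurate, and it is unclear whether the recipe, or any affordable substitute, continues to work.

**Problem setup.** We observe independent pairs $(X_i,y_i)\in\mathbb R^n\times\mathbb R$, $1\le i\le N$, satisfying

$$y_i=X_i^T\beta^*+\varepsilon_i,\qquad \varepsilon_i\mid X_i\sim \mathcal N\big(0,g(X_i,\beta^*)\big). \tag{1}$$

The vector $\beta^*$ is $s$-sparse, and the variances lie in $[L_1,L_2]$. Define

$$\Sigma^*=\mathbb E\,\frac{X_iX_i^T}{g(X_i,\beta^*)},\qquad \Theta^*=(\Sigma^*)^{-1},\qquad V^*=\|\Theta^*\|_{op}^2\max_j\Sigma^*_{jj},\qquad \Delta=\frac{s^2\log n}{N}.$$

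With the true weights, the usual Lasso analysis bounds the squared error by a multiple of $V^*s\log n/N$. Note that $\Theta^*_{jj}\le V^*$.

Wang and Loh [21] studied (1) for a general smooth $g$. Their Theorem 1 bounds the squared error of the unweighted Lasso by a multiple of $L_2s\log n/N$. Their Theorem 3 shows that a one-step estimator with plug-in weights has asymptotic variance $\Theta^*_{jj}$, under conditions that include $N\gtrsim s^5$. Even their bound on the weights themselves (Lemma 13) assumes $N\ge L_2s^2\log n$.

Their algorithm treats $g$ as a subroutine, and we formalize this kind of access. A *query* names a vector $\beta\in\mathbb R^n$. It returns the whole function $x\mapsto g(x,\beta)$ and its derivatives in $\beta$. A *$Q$-query estimator* sees the data, makes at most $Q$ adaptive queries, and has no other access to $g$. It may be randomized, and its other computations are unrestricted. The estimator of [21] makes one query. Iterative reweighting, Newton's method for a penalized likelihood, and Metropolis sampling make one query per parameter value that they examine.

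**Our contributions.** We address two questions.

(a) *How much work is enough to obtain the benefit of the true weights when the Lasso is consistent in $\ell_2$ but not in $\ell_1$?*

(b) *Is a sample size quadratic in $s$ a defect of the plug-in recipe, or does every affordable method need it?*

Our answers are as follows.

(a) For sub-Gaussian designs, fixed bounds on $g$ and its first two derivatives, and $N\gtrsim s\log n$, Theorem 1 attains the rate $V^*s\log n/N$ with $n^{O(1+\Delta)}$ queries. If the design law can also be sampled and $s\log n=o(N)$, it attains the variance $\Theta^*_{jj}$ up to any fixed factor $1+\eta$.

(b) For standard Gaussian design, $s\log n\le N\le n^{1-\gamma}$, large $\Delta$, and large $L_2/L_1$, Theorem 2 shows that both guarantees require $n^{\Omega(\Delta)}$ queries in the worst case. Theorem 3 gives a conditional counterpart for polynomial-time estimators that are shown a formula for $g$.

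**Related work.** Weighted estimators with oracle guarantees in growing dimension appear in Wagener and Dette [20] and, for log-linear variances, in Sharpnack and Kolar [18]. Baby et al. [2] give nearly optimal algorithms when the noise scale is linear in the covariates. Zhou and Zhang [22] obtain oracle power using a covariance learned from selected covariates. We know of no earlier bounds on the query complexity of weighting with a general variance function.

There is evidence of quadratic sample-size barriers in sparse regression with correlated designs [3, 11]. Our hard instances have independent Gaussian covariates. The tradeoff that we find resembles the one for sparse principal components, where Ding et al. [7] give subexponential algorithms and low-degree evidence of their optimality. Our query bounds are unconditional, and their exponents match including the logarithmic factors.

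Several ingredients are borrowed. The upper bound adapts Maurey's sampling argument [16], which was applied to smooth losses in [17]. The lower bound uses hidden bumps, as in oracle lower bounds for optimization [15], and the second-moment method for sparse regression [9]. It exploits the difficulty of estimating dense linear functionals of a sparse vector [4]. Two-point scale mixtures were used for lower bounds with unknown variances in [13]. Encoding a secret by an error-correcting code to separate statistical from computational sample size goes back to [6].

**Notation.** We write $[q]=\{1,\dots,q\}$, $e_j$ for a standard basis vector, and $g^*=g(\cdot,\beta^*)$. The $L^2$ norm of a function of $x$ is taken under the design law. The density of $\mathcal N(0,\sigma^2)$ is $\phi_\sigma$, and $\phi=\phi_1$. Positive constants $c,C$ may change from line to line. We write $u\lesssim v$ for $u\le Cv$, and $u\asymp v$ when both $u\lesssim v$ and $v\lesssim u$.

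## 2 Learning the weights by sparse search

We use Assumptions 1, 2 and 4 of [21], in the following form.

**Assumption 1.** We have $\|\beta^*\|_0\le s$ and $1\le s<N\le n$.

**Assumption 2.** The $X_i$ are i.i.d., and $\mathbb E e^{v^TX_i}\le e^{\sigma_x^2\|v\|_2^2/2}$ for all $v$. Their covariance has eigenvalues in $[c_{\min},c_{\max}]\subset(0,\infty)$. Model (1) holds with $0<L_1\le g^*\le L_2$.

**Assumption 3.** The function $g$ is measurable and twice continuously differentiable in $\beta$. For all $x,\beta,j,l$,

$$\left|\frac{\partial g(x,\beta)}{\partial\beta_j}\right|\le L_g,\qquad \left|\frac{\partial^2g(x,\beta)}{\partial\beta_j\partial\beta_l}\right|\le L_g.$$

These derivative bounds are entrywise, which is how Lemma 13 of [21] uses them. We do not assume incoherence of the design or sparsity of $\Theta^*$.

The Lasso locates $\beta^*$ within an $\ell_1$-ball of radius of order $\sqrt\Delta$. Our algorithm searches this ball, changing only $O(1+\Delta)$ coordinates of the Lasso. The selected point need not be close to $\beta^*$. It only has to produce nearly the same variances.

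---

**Algorithm 1** Weighted estimation by sparse search

**Input:** the data, query access to $g$, the bound $s$, the constants in Assumptions 2 and 3, and $\eta\in(0,1]$.

1. Split the sample into $I_1,I_2,I_3$, with $|I_1|=|I_2|=N_0=\lfloor\eta N/20\rfloor$ and $|I_3|=N_3=N-2N_0$. Compute the Lasso $\hat\beta$ on $I_1$ with penalty $\lambda_0=4(c_{\max}+4\sigma_x^2)^{1/2}\sqrt{L_2\log n/N_0}$. Put $r_i=y_i-X_i^T\hat\beta$.

2. For a sufficiently small constant $c_1$, set
$$R=\frac{24\lambda_0s}{c_{\min}},\qquad \zeta=c_1\eta L_1^2\le1,\qquad m=\left\lceil \frac{36(1+L_g)^2R^2}{\zeta^2}\right\rceil.$$
Query every point of
$$\mathcal C=\Big\{\hat\beta+\frac Rm\sum_{l=1}^m v_l:\ v_l\in\{0,\pm e_1,\dots,\pm e_n\}\Big\}.$$

3. Let $\mathcal H$ consist of the functions $g(\cdot,\beta)$, $\beta\in\mathcal C$, clipped to $[L_1,L_2]$. Choose $\hat h\in\mathcal H$ to minimize $\sum_{i\in I_2}(r_i^2-h(X_i))^2$. Put $w=1/\hat h$ and $w_i=w(X_i)$.

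4. With $\hat d=\max_jN_3^{-1}\sum_{i\in I_3}w_iX_{ij}^2$ and $\lambda=5\sqrt{\hat d\log n/N_3}$, output
$$\tilde\beta\in\operatorname*{argmin}_\beta\ \frac1{2N_3}\sum_{i\in I_3}w_i(y_i-X_i^T\beta)^2+\lambda\|\beta\|_1 .$$

5. *(Only for inference on $\beta^*_j$.)* Let $\tilde\Sigma$ be the average of $w(X)XX^T$ over $nN$ fresh draws from the design law. With $\theta=\tilde\Sigma^{-1}e_j$ and $U_i=w_ir_i\,\theta^TX_i$, output
$$\check\beta_j=\hat\beta_j+\frac1{N_3}\sum_{i\in I_3}U_i,\qquad \hat v_j=\frac N{N_3^2}\sum_{i\in I_3}U_i^2 .$$

---

**Theorem 1.** *Let Assumptions 1–3 hold. There are constants $c_1,c,C$, depending only on $(\sigma_x,c_{\min},c_{\max},L_2,L_g)$, with the following property. If $N\ge C\eta^{-5}L_1^{-8}s\log n$, then Algorithm 1 makes at most $(2n+1)^m$ queries, where $m\le\lceil C\eta^{-3}L_1^{-4}\Delta\rceil$, and:*

*(a) With probability at least $1-Cn^{-c}$,*

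$$\|\tilde\beta-\beta^*\|_2^2\le 1200\,V^*\,\frac{s\log n}{N}. \tag{2}$$

*(b) Suppose that the draws in step 5 are available, that $\eta$ and the constants in the assumptions are fixed, and that $s\log n/N\to0$. Then*

$$\frac{\sqrt N(\check\beta_j-\beta^*_j)}{\sqrt{\hat v_j}}\xrightarrow{d}\mathcal N(0,1),\qquad \mathbb P\big(|\hat v_j/\Theta^*_{jj}-1|\le\eta\big)\to1 .$$

The proof is in Section 5.1.

**Remark 1.** Part (a) does not require the design law. In part (b), letting $\eta\to0$ slowly gives exactly the limit law of [21, Theorem 3], throughout the range $s\log n=o(N)$, for designs that can be sampled.

If $g$ can be evaluated in polynomial time, the search takes time $n^{O(1+\Delta)}$ for fixed $\eta$ and $L_1$. For $s=N^u$ with $1/2<u<1$ and polynomial $n$, this is $\exp(N^{2u-1+o(1)})$. Enumerating supports would take time $\exp(N^{u+o(1)})$.

## 3 Lower bounds for using the variance function

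For $0<\alpha\le1/2$, let $\mathcal P_\alpha$ be the set of pairs $(g,\beta^*)$ for which, under the design $\mathcal N(0,I_n)$:

- Assumptions 1–3 hold with $L_1=\alpha^8$ and $L_2=L_g=1$;
- $\Theta^*$ is diagonal and $V^*\le6\alpha$.

For fixed $\alpha$ and $N\ll n$, these instances satisfy all five assumptions of [21]. We measure the accuracy of an estimator $\bar\beta$ in its first coordinate by the truncated risk

$$\mathcal R(\bar\beta)=\mathbb E\min\big\{N(\bar\beta_1-\beta_1^*)^2,\ 40/\alpha\big\}.$$

Because the loss is bounded, a lower bound on $\mathcal R$ also constrains limit laws.

**Theorem 2.** *For each $\gamma\in(0,1)$ there are constants $c,C>0$, depending only on $\gamma$, with the following property. Suppose that*

$$s\log n\le N\le n^{1-\gamma},\qquad \Delta\ge C,\qquad 1/n\le\alpha\le1/2.$$

*Then every estimator $\bar\beta$ making at most $n^{c\Delta}$ queries satisfies:*

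*(a)* $\displaystyle\sup_{\mathcal P_\alpha}\mathbb P\Big(\|\bar\beta-\beta^*\|_2^2\ge c\,\frac{s\log n}N\Big)\ge1-n^{-3}$;

*(b)* $\displaystyle\sup_{\mathcal P_\alpha}\mathcal R(\bar\beta)\ge1-5\alpha$.

*The estimator may know $s$, $\alpha$ and the design law.*

The proof is in Section 5.2.

**Remark 2.** The constant in (a) does not depend on $\alpha$. Within this query budget, the factor $L_2$ in [21, Theorem 1] therefore cannot be replaced by a multiple of $V^*$. The loss can be polynomial. For $s=N^u$ with $1/2<u<1$, $n=N^2$ and $\alpha=N^{-(1-u)/100}$, Theorem 1(a) beats the bound in (a) by a factor of order $1/\alpha$.

Now fix $\alpha<1/11$. If $\sqrt{N/\Theta^*_{11}}\,(\bar\beta_1-\beta^*_1)$ were asymptotically standard normal along every sequence in $\mathcal P_\alpha$, its worst-case risk would be at most $6\alpha+o(1)$. This contradicts (b). In the range of Theorem 2, the conclusion of [21, Theorem 3] thus fails for $N=o(s^2\log n)$, for every estimator with polynomially many queries.

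**Remark 3.** The second-derivative bound is what makes a short search possible. Suppose Assumption 3 is weakened to $|g(x,\beta)-g(x,\beta')|\le\|\beta-\beta'\|_1$. Then Theorem 2 holds with $n^{cs}$ in place of $n^{c\Delta}$, as shown in Section 5.2.4.

The two theorems together give the order of the exponent.

**Corollary 1.** *Fix $\gamma\in(0,1)$ and a sufficiently small $\alpha>0$. Take the design $\mathcal N(0,I_n)$, with $L_1=\alpha^8$ and $L_2=L_g=1$. Let $Q^*$ be the least number of queries with which some estimator satisfies (2) with probability at least $1/2$, for every $(g,\beta^*)$ obeying Assumptions 1–3. There is $C'=C'(\gamma,\alpha)$ such that*

$$\log Q^*\asymp\frac{(s\log n)^2}{N}\qquad\text{whenever}\qquad C's\log n\le N\le\min\Big\{n^{1-\gamma},\frac{s^2\log n}{C'}\Big\}.$$

*The implied constants depend only on $\gamma$ and $\alpha$.*

Indeed, the upper bound is Theorem 1(a) with $\eta=1$. The lower bound is Theorem 2(a), provided that $7200\alpha<c$.

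An estimator that is shown a formula for $g$ is not bound by a query model. We next give evidence that the threshold $s^2\log n$ persists for such estimators.

In the decisional *regular syndrome decoding* problem $\mathrm{RSD}(M,k,q)$, one receives a uniform matrix $H\in\mathbb F_2^{M\times kq}$ and a vector $u\in\mathbb F_2^M$. Either $u$ is uniform and independent of $H$, or $u=He$, where $e$ has one uniformly placed 1 in each of $k$ groups of length $q$. The task is to tell which. The underlying decoding problem comes from cryptography [1]. It is also a form of learning a sparse parity from few examples [12]. We know of no polynomial-time distinguisher when $M=O(\sqrt q)$ and $k\to\infty$.

Let $z_j(x)=\mathbf 1\{|x_j|>z_0\}$, where $z_0$ is the median of $|\mathcal N(0,1)|$.

**Theorem 3.** *Fix $\alpha=2^{-h}$ for an integer $h\ge5$, and put $\ell=7h$. Let $n=N^6$, $s\log n\le N$ and $\Delta\to\infty$. There are explicit maps $\varphi_1,\dots,\varphi_\ell:\mathbb R^n\to\{0,1\}^n$, each coordinate of which is zero or one of the $z_j$, such that*

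$$g(x,\beta)=1-(1-\alpha^8)\prod_{v=1}^{\ell}\cos^2\Big(\frac{\varphi_v(x)^T\beta}{2\ell}\Big) \tag{3}$$

*satisfies Assumption 3 with $L_g=1$ and has the following property. Suppose that a randomized polynomial-time estimator, designed for this $g$, satisfies*

$$\limsup_{N\to\infty}\ \sup_{\beta^*:\,(g,\beta^*)\in\mathcal P_\alpha}\mathcal R(\bar\beta)\le1-5\alpha.$$

*Then $\mathrm{RSD}(\ell N,k,N^2)$, for a sequence $k\asymp\sqrt\Delta$, has a polynomial-time distinguisher with advantage at least $\alpha^2/40-o(1)$.*

Computation here allows real arithmetic and exact sampling from the univariate laws used in the reduction. The proof is in Section 5.3.

## 4 Discussion

Our lower bounds concern the worst case over the variance functions allowed in [21]. They do not say that a particular familiar model is hard. The hard functions are infinitely differentiable in $\beta$, but they depend on dichotomized covariates, which the assumptions permit.

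Several questions remain open. The constants in Corollary 1 do not match in their dependence on $L_2/L_1$. Theorem 3 embeds a parity of weight $\sqrt\Delta$, so it supports the location of the threshold but not the full exponent. Theorem 1(b) needs unlabeled draws, and we have not determined the exact sparsity range for inference without them. Finally, our benchmark is weighted least squares. We do not address the question in [21] of whether the smaller variance of Jobson and Fuller [10] is attainable.

## 5 Proofs of main results

The four lemmas stated in this section are proved in Appendix A.

### 5.1 Proof of Theorem 1

The query count and the bound on $m$ follow from step 2, since $N_0\ge\eta N/40$. Write $\delta=\beta^*-\hat\beta$. The first lemma shows that the search set contains a good variance function. The second shows that step 3 finds one.

**Lemma 1.** *Under Assumption 3, if $\|\delta\|_1\le R$, then some $\beta\in\mathcal C$ satisfies*

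$$\|g(\cdot,\beta)-g^*\|_{L^2}\le L_g\Big(\frac R{\sqrt m}+\frac{2R^2}m\Big).$$

**Lemma 2.** *Under the conditions of Theorem 1, with probability at least $1-Cn^{-c}$,*

$$\|\delta\|_2^2\le Cs\log n/N_0\qquad\text{and}\qquad\|\hat h-g^*\|_{L^2}\le\zeta.$$

Condition on $I_1$ and $I_2$, and work on this event. Put

$$\Sigma_w=\mathbb E[w(X)XX^T],\qquad \Omega_w=\mathbb E[w(X)^2g^*(X)XX^T].$$

Both $|w-1/g^*|$ and $|w^2g^*-1/g^*|$ are at most $2|\hat h-g^*|/L_1^2$. By Cauchy–Schwarz and sub-Gaussianity, $\Sigma_w$ and $\Omega_w$ are within $C\zeta/L_1^2=Cc_1\eta$ of $\Sigma^*$ in operator norm. Also $\lambda^*:=\lambda_{\min}(\Sigma^*)\ge c_{\min}/L_2$. For small $c_1$ we therefore have

$$(1-\eta/10)\Sigma^*\preceq\Sigma_w,\ \Omega_w\preceq(1+\eta/10)\Sigma^*. \tag{4}$$

We use Bernstein's inequality in the following form [19, Section 2.8]. An average of $M$ i.i.d. variables with sub-exponential norm at most $K$ is within $CK\sqrt{u/M}$ of its mean with probability at least $1-2e^{-u}$, for $u\lesssim M$.

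Apply it on a $1/4$-net of the unit sphere of each $d$-dimensional coordinate subspace. For a function $0\le\omega\le\bar\omega$ and $d\log(en/d)\le M$, we obtain with probability at least $1-2/n$

$$\sup_{\|v\|_0\le d,\ \|v\|_2=1}\Big|\frac1M\sum_{i=1}^M\omega(X_i)(v^TX_i)^2-\mathbb E\,\omega(X)(v^TX)^2\Big|\le C\bar\omega\sqrt{\frac{d\log(en/d)}M}. \tag{5}$$

**Part (a).** Let $\hat\Sigma$ and $\hat\Omega$ be the empirical versions of $\Sigma_w$ and $\Omega_w$ on $I_3$. Apply (5) with $d=2s$ and $\bar\omega\le CL_1^{-2}$. By the sample-size condition, both quadratic forms deviate from their means by at most $\lambda^*/2000$ on $2s$-sparse unit vectors. With $d^*=\max_j\Sigma^*_{jj}$, (4) then gives

$$0.89d^*\le\hat d\le1.11d^*,\qquad \max_j\hat\Omega_{jj}\le1.25\hat d.$$

Given the design, $N_3^{-1}\sum_{I_3}w_iX_{ij}\varepsilon_i$ is centered Gaussian with variance $\hat\Omega_{jj}/N_3$. With probability at least $1-2/n$, all these sums are at most $\lambda/2$ in absolute value.

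Let $D=\tilde\beta-\beta^*$, and let $S$ be the support of $\beta^*$. Comparing the objective at $\tilde\beta$ and at $\beta^*$ gives

$$D^T\hat\Sigma D\le3\lambda\|D_S\|_1-\lambda\|D_{S^c}\|_1 .$$

In particular, $\|D\|_1\le4\sqrt s\|D\|_2$.

Lemma 12 in the supplement of [14] states that if $|v^T\Gamma v|\le\nu$ on $2s$-sparse unit vectors, then $|v^T\Gamma v|\le27\nu(\|v\|_2^2+\|v\|_1^2/s)$ for all $v$. Hence

$$D^T\hat\Sigma D\ge\Big(0.9-\frac{27\cdot17}{2000}\Big)\lambda^*\|D\|_2^2\ge\frac{\lambda^*}2\|D\|_2^2 .$$

It follows that $\|D\|_2\le6\lambda\sqrt s/\lambda^*$. Since $N_3\ge0.9N$, this proves (2).

**Part (b).** By (5) with $d=n$ and $M=nN$, we have $\|\tilde\Sigma-\Sigma_w\|_{op}=O(N^{-1/2})$ with probability tending to one. Condition on the unlabeled draws as well, and work on this event. Then $\theta=\Sigma_w^{-1}e_j+O(N^{-1/2})$ in Euclidean norm, and $\|\delta\|_2=o(1)$.

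The $U_i$, $i\in I_3$, are i.i.d. with bounded fourth moments, and

$$\mathbb EU_i=\delta_j+\theta^T(\Sigma_w-\tilde\Sigma)\delta=\delta_j+o(N^{-1/2}),$$

$$\mathbb EU_i^2=e_j^T\Sigma_w^{-1}\Omega_w\Sigma_w^{-1}e_j+o(1).$$

The last expression is bounded away from zero. Since $\check\beta_j-\beta_j^*=N_3^{-1}\sum_{I_3}U_i-\delta_j$, Lyapunov's theorem and Chebyshev's inequality give the studentized limit.

Finally, put $\eta'=\eta/10$. By (4) and $1\le N/N_3\le1/(1-\eta')$,

$$\frac{1-\eta'}{(1+\eta')^2}-o_{\mathbb P}(1)\le\frac{\hat v_j}{\Theta^*_{jj}}\le\frac{1+\eta'}{(1-\eta')^3}+o_{\mathbb P}(1).$$

Both fractions are within $0.6\eta$ of 1. ∎

### 5.2 Proof of Theorem 2

We let the variance function read a key from sums of many small coefficients. The key determines which observations are precise. The data reveal too little about the key to shorten the search, and a query can test only one key at a time.

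#### 5.2.1 Construction

Take integers $k,q,a,B$ with $kqaB<n$, and a number $\tau>0$. Choose $kq$ disjoint *blocks* in $\{2,\dots,n\}$, indexed by $[k]\times[q]$. Each block consists of $a$ disjoint *cells* of $B$ coordinates. Let $A\beta\in\mathbb R^{kq}$ be the vector of block sums of $\beta$.

A *key* $\kappa\in[q]^k$ selects the blocks $(1,\kappa_1),\dots,(k,\kappa_k)$. Let $\mathbf 1_\kappa\in\{0,1\}^{kq}$ be their indicator. Let $\mathcal B_\kappa$ be the set of vectors that equal $\tau$ at exactly one coordinate of each cell of each selected block, and vanish elsewhere. For $\beta\in\mathcal B_\kappa$,

$$A\beta=a\tau\mathbf 1_\kappa,\qquad\|\beta\|_0=ka,\qquad\|\beta\|_2^2=b^2:=ka\tau^2 .$$

**Lemma 3.** *Let $y_i=X_i^T\beta+\varepsilon_i$, where $X_i\sim\mathcal N(0,I_n)$, $\beta$ is uniform on $\mathcal B_\kappa$, and $\varepsilon_i$ has density $f_i$, all independently. Let $P_\kappa$ be the law of $(X,y)$. Let $P_0$ be the law with the same design under which the $y_i$ are independent, are independent of $X$, and have densities $\bar f_i=f_i*\phi_b$. Suppose that, for $\xi\sim\mathcal N(0,1)$ and all $i$,*

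$$\mathbb E\int\frac{f_i(y-b\xi)^2}{\bar f_i(y)}\,dy\le1+Kb^2. \tag{6}$$

*Then $\mathbb E_{P_0}(dP_\kappa/dP_0)^2\le(1+e^{KN\tau^2}/B)^{ka}$.*

Put $p=\alpha^7$, $\sigma=\alpha^4$ and $f=(1-p)\phi+p\phi_\sigma$. Let $\Pi$ be the law with density $T^{-1}\cos^2(\pi t/(2T))$ on $[-T,T]$, where $T=\pi/\sqrt\alpha$.

**Lemma 4.** *(a) If $b^2\le1/8$, then $f$ satisfies (6) with $K=13$.*

*(b) Let $y_i=X_{i1}t/\sqrt N+o_i+\varepsilon_i$ with $X_i\sim\mathcal N(0,I_n)$ and arbitrary offsets $o_i$. Suppose that $t\sim\Pi$, that the $\varepsilon_i$ are i.i.d. with density $f$, and that $t$, $\varepsilon$ and $(X,o)$ are independent. Then every randomized estimator $\hat t$ based on $(X,y)$ satisfies*

$$\mathbb E\min\{(\hat t-t)^2,40/\alpha\}\ge1-4\alpha.$$

Fix a smooth $\psi:\mathbb R\to[0,1]$ that equals 1 on $(-\infty,1/2]$ and 0 on $[1,\infty)$. Choose an absolute constant $r_0\ge1$ such that $2\|\psi'\|_\infty\le r_0$ and $4\|\psi''\|_\infty+2\|\psi'\|_\infty\le r_0^2$. With $c_0=\gamma/260$, set

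$$\tau^2=\frac{c_0\log n}N,\quad k=\Big\lfloor\frac{c_0\Delta}{64r_0^2}\Big\rfloor,\quad a=\Big\lfloor\frac{s-1}k\Big\rfloor,\quad q=\lceil n^{\gamma/4}\rceil,\quad B=\Big\lceil\frac{n^{\gamma/20}s}k\Big\rceil .$$

Since $n\ge s\ge\Delta\ge C$, we may assume that $n$, $s$ and $k$ exceed any constant depending on $\gamma$. Then $s/2\le ka\le s-1$ and $b^2\le c_0<1/8$. The blocks fit, because

$$kqaB\le4n^{3\gamma/10}s^2/k\le512r_0^2c_0^{-1}n^{3\gamma/10}N<n.$$

At most $2^kq^{k/2}$ keys lie within Hamming distance $k/2$ of a given key. Greedy selection therefore gives a set $\mathcal K$ of at least $(\sqrt q/2)^k$ keys with pairwise distances at least $k/2$. For distinct $\kappa,\kappa'\in\mathcal K$, using $s^2\tau^2=c_0\Delta$,

$$\|a\tau\mathbf 1_\kappa-a\tau\mathbf 1_{\kappa'}\|_2\ge a\tau\sqrt k\ge\frac{s\tau}{2\sqrt k}\ge4r_0,\qquad \operatorname{dist}(\mathcal B_\kappa,\mathcal B_{\kappa'})\ge b. \tag{7}$$

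For a table $F=(F_\kappa)_{\kappa\in\mathcal K}$ of functions $\{0,1\}^n\to\{0,1\}$, define

$$\chi_\kappa(\beta)=\psi\Big(\frac{\|A\beta-a\tau\mathbf 1_\kappa\|_2^2}{r_0^2}\Big),\qquad g_F(x,\beta)=1-(1-\alpha^8)\sum_{\kappa\in\mathcal K}\chi_\kappa(\beta)F_\kappa(z(x)).$$

By (7), the $\chi_\kappa$ have disjoint closed supports, so $\alpha^8\le g_F\le1$. Every column of $A$ is zero or a standard basis vector. The chain rule and the choice of $r_0$ thus give Assumption 3 with $L_g=1$.

We now draw a random instance. Let the entries of $F$ be independent Bernoulli$(p)$. Independently, draw $t\sim\Pi$, draw $\kappa^*$ uniformly from $\mathcal K$, and draw $\beta^\circ$ uniformly from $\mathcal B_{\kappa^*}$. Put

$$\beta^*=\beta^\circ+\frac t{\sqrt N}\,e_1 .$$

This vector is $s$-sparse. Observation $i$ has variance $\alpha^8$ if $F_{\kappa^*}(z(X_i))=1$, and variance 1 otherwise.

It remains to check that the instance lies in $\mathcal P_\alpha$. The function $g^*$ is even in each coordinate, so $\Sigma^*$ is diagonal. The vector $z(X)$ is uniform on the cube, so

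$$\Sigma^*_{jj}=2^{-n}\sum_{z\in\{0,1\}^n}\omega_z\,\mathbb E[X_j^2\mid z(X)=z].$$

Here the $\omega_z$ are the values of $1/g^*$. They are i.i.d., with mean $\bar w=1-p+1/\alpha$ and variance at most $\alpha^{-9}$. The conditional expectations are at most 2 and average to 1.

By Chebyshev's inequality and a union bound, all $\Sigma^*_{jj}$ lie in $[\bar w/2,3\bar w/2]$ except with probability $16n\alpha^{-7}2^{-n}$. When they do, $V^*\le6/\bar w\le6\alpha$. Hence

$$\mathbb P\big((g_F,\beta^*)\notin\mathcal P_\alpha\big)\le16n^82^{-n}. \tag{8}$$

#### 5.2.2 An ideal experiment

We couple the real run of the estimator with an *ideal run*. It uses the same internal randomness but differs in two ways.

First, its oracle is $g_{F'}$, where $F'$ is obtained from $F$ by replacing $F_{\kappa^*}$ with an independent copy. Given $(\kappa^*,\beta^*,F_{\kappa^*})$, the entries of $F'$ are still i.i.d. Bernoulli$(p)$. So $F'$ is independent of $\kappa^*$, $\beta^*$ and the data.

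Second, whenever $z(X_i)$ repeats an earlier value, we replace the bit $F_{\kappa^*}(z(X_i))$ by a fresh Bernoulli$(p)$ bit when generating $\varepsilon_i$. The ideal errors are then i.i.d. with density $f$, and are independent of $(X,\beta^*,F')$. A repeat occurs with probability at most $N^22^{-n}$.

The ideal run is therefore a randomized procedure in a linear model with i.i.d. errors. Its oracle serves only as extra randomness.

Say that a query $\beta$ *touches* $\kappa$ if it lies in the closed support of $\chi_\kappa$. A query touches at most one key. If it does not touch $\kappa^*$, then $g_F$ and $g_{F'}$ agree in a neighborhood of it, so the two oracles give the same answer. By induction over the queries, the two runs have the same output whenever there is no repeat and the ideal run never touches $\kappa^*$.

#### 5.2.3 The key is not found

Let $\mathcal T$ be the set of keys touched in the ideal run, together with one more: the key of the point of $\bigcup_{\kappa\in\mathcal K}\mathcal B_\kappa$ nearest to its output. For a $Q$-query estimator, $|\mathcal T|\le Q+1$.

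Condition on $t$, and subtract $X_{i1}t/\sqrt N$ from $y_i$. Since $e^{13N\tau^2}=n^{\gamma/20}$, Lemmas 3 and 4(a) give

$$\mathbb E_{P_0}(dP_\kappa/dP_0)^2\le(1+k/s)^{ka}\le e^k .$$

The law $P_0$ is the same for every key. Adjoin $F'$ and the internal randomness to each law as independent variables. By Cauchy–Schwarz,

$$\mathbb P(\kappa^*\in\mathcal T\mid t)=\frac1{|\mathcal K|}\sum_{\kappa\in\mathcal K}\mathbb E_{P_0}\Big[\frac{dP_\kappa}{dP_0}\mathbf 1\{\kappa\in\mathcal T\}\Big]\le\Big(\frac{e^k(Q+1)}{|\mathcal K|}\Big)^{1/2}\le\big((Q+1)q^{-k/4}\big)^{1/2}. \tag{9}$$

The last step uses $2e\le q^{1/4}$. For small $c$ and large $C$, the bound $Q\le n^{c\Delta}$ implies $Q+1\le q^{k/8}$. The probability in (9) is then at most $q^{-k/16}$.

#### 5.2.4 Conclusion of proof

Let $\mathcal E$ be the event that the instance belongs to $\mathcal P_\alpha$, that there is no repeat, and that $\kappa^*\notin\mathcal T$. By (8) and (9), for large $C$,

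$$\mathbb P(\mathcal E^c)\le16n^82^{-n}+N^22^{-n}+q^{-k/16}\le n^{-3}.$$

On $\mathcal E$, the two runs have the same output $\bar\beta$. If $\|\bar\beta-\beta^*\|_2<b/2$, then (7), applied to coordinates $2,\dots,n$, would make $\kappa^*$ the key nearest to $\bar\beta$. This is impossible on $\mathcal E$, so there

$$\|\bar\beta-\beta^*\|_2^2\ge\frac{b^2}4\ge\frac{c_0}8\cdot\frac{s\log n}N .$$

Averaging over the random instance proves (a).

By Lemma 4(b) with $o_i=X_i^T\beta^\circ$, the expected truncated loss of the ideal run is at least $1-4\alpha$. The event $\mathcal E^c$ contributes at most $(40/\alpha)n^{-3}\le\alpha$ to it. The contribution of $\mathcal E$ is the same for both runs, and is at most $\sup_{\mathcal P_\alpha}\mathcal R(\bar\beta)$. This proves (b). ∎

*Proof of Remark 3.* Keep $\tau$ and $q$, but take $k=s-1$, $a=B=1$ and

$$\chi_\kappa(\beta)=\big(1-\|A\beta-\tau\mathbf 1_\kappa\|_1\big)_+ .$$

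The blocks fit because $kq<n$. The centers are at $\ell_1$-distance at least $k\tau>2$. So the supports are disjoint and $g_F$ is 1-Lipschitz in $\ell_1$.

Lemma 3 now bounds the second moment by $(2n^{\gamma/20})^k$. Since $4n^{\gamma/20}\le q^{1/4}$ for large $n$, the final bound in (9) still holds. The rest of the argument is unchanged, with $k=s-1$. ∎

### 5.3 Proof of Theorem 3

**The variance function.** Use the blocks of Section 5.2.1 with

$$a=\Big\lceil\pi\ell\sqrt{\frac{2N}{\alpha^8\log N}}\Big\rceil,\qquad\tau=\frac{\pi\ell}a,\qquad k=\Big\lfloor\frac{s-1}a\Big\rfloor,\qquad q=B=N^2 .$$

Then $k\asymp\sqrt\Delta\to\infty$, and the blocks occupy at most $N^5$ coordinates. For each $v\in[\ell]$ and each block $J$, reserve a distinct coordinate $\iota(v,J)\ne1$ outside all blocks. Let $\varphi_v(x)$ equal $z_{\iota(v,J)}(x)$ on every coordinate of block $J$, and zero outside the blocks.

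Each factor in (3) lies in $[0,1]$. Its first partial derivatives are bounded by $1/(2\ell)$, and its second by $1/(2\ell^2)$. The product rule gives Assumption 3 with $L_g=1$.

Let $\beta^*=\beta^\circ+te_1/\sqrt N$ with $\beta^\circ\in\mathcal B_\kappa$, for any $\kappa\in[q]^k$. Then $A\beta^*=\pi\ell\mathbf 1_\kappa$. The $v$th factor in (3) is therefore 1 if the parity

$$\sum_{J\text{ selected by }\kappa}z_{\iota(v,J)}(x)\pmod 2$$

vanishes, and 0 otherwise. So $g^*=\alpha^8$ when all $\ell$ parities vanish, and $g^*=1$ otherwise.

The first case has probability $2^{-\ell}=p$. For $k\ge2$ it is independent of any single coordinate of $X$. Moreover, $g^*$ is even in each coordinate. Thus $\Sigma^*=\bar wI_n$, and $(g,\beta^*)\in\mathcal P_\alpha$.

**The distinguisher.** Given $(H,u)$, index the rows by $(i,v)\in[N]\times[\ell]$ and the columns by blocks.

1. Draw $X_i\sim\mathcal N(0,I_n)$ conditionally on $z_{\iota(v,J)}(X_i)=H_{(i,v),J}$ for all $v$ and $J$.
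2. Set $W_i=\alpha^8$ if $u_{(i,v)}=0$ for all $v$, and $W_i=1$ otherwise.
3. Draw $t\sim\Pi$ and independent standard normals $\xi_i,\xi_i'$. Set $y_i=X_{i1}t/\sqrt N+b\xi_i'+\sqrt{W_i}\,\xi_i$.
4. Run the estimator, and accept with probability $\frac\alpha{40}\min\{(\sqrt N\bar\beta_1-t)^2,40/\alpha\}$.

Since $H$ is uniform, $X$ is a standard Gaussian design.

If $u$ is uniform, the variables $\sqrt{W_i}\xi_i$ are i.i.d. with density $f$ and are independent of $X$. By Lemma 4(b) with $o_i=b\xi_i'$, the acceptance probability is at least $\frac\alpha{40}(1-4\alpha)$.

If $u=H\mathbf 1_\kappa$, then $W_i=g(X_i,\beta^*)$ for every $\beta^*$ of the form above. Condition on $\kappa$, on $t$, and on all columns of $X$ outside the blocks. This fixes the $W_i$ and leaves the block columns standard Gaussian.

For $f_i=\phi_{\sqrt{W_i}}$, Gaussian integration shows that the left side of (6) equals $1+b^2/W_i$. Lemma 3, applied to the block columns, therefore holds with $K=\alpha^{-8}$. Since $KN\tau^2\le\frac12\log N$, it gives

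$$\mathbb E_{P_0}(dP_\kappa/dP_0)^2\le\exp(s\sqrt N/N^2)\le\exp(N^{-1/2}).$$

So the simulated data are within $o(1)$ in total variation of data from model (1), with $\beta^\circ$ uniform on $\mathcal B_\kappa$. This bound is uniform in $\kappa$ and $t$. By hypothesis, the acceptance probability is then at most $\frac\alpha{40}(1-5\alpha)+o(1)$.

The two acceptance probabilities differ by at least $\alpha^2/40-o(1)$. ∎

## A Proofs

### A.1 Proof of Lemma 1

Let $Z_1,\dots,Z_m$ be i.i.d. vectors, equal to $R\operatorname{sign}(\delta_j)e_j$ with probability $|\delta_j|/R$ and to zero otherwise. Then $\mathbb EZ_l=\delta$. Put

$$\beta^{(l)}=\beta^*+\frac1m\sum_{u\le l}(Z_u-\delta).$$

This random path starts at $\beta^{(0)}=\beta^*$ and ends at a point $\beta^{(m)}\in\mathcal C$.

Fix $x$. Each step has $\ell_1$-norm at most $2R/m$, so Taylor's theorem gives

$$g(x,\beta^{(l)})-g(x,\beta^{(l-1)})=\frac1m\nabla_\beta g(x,\beta^{(l-1)})^T(Z_l-\delta)+\rho_l,\qquad|\rho_l|\le\frac{2L_gR^2}{m^2}.$$

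The linear terms are martingale differences. Their conditional variances are at most $L_g^2R^2/m^2$, because $|\nabla_\beta g^TZ_l|\le L_gR$. Summing over $l$,

$$\Big(\mathbb E\big[g(x,\beta^{(m)})-g(x,\beta^*)\big]^2\Big)^{1/2}\le\frac{L_gR}{\sqrt m}+\frac{2L_gR^2}m .$$

Square this bound and integrate over $x$. By Fubini's theorem, some realization of $\beta^{(m)}$ satisfies the claim. ∎

### A.2 Proof of Lemma 2

Theorem 1 of [21] states that, under Assumptions 1 and 2 and $N_0\gtrsim s\log n$, with probability at least $1-Cn^{-c}$,

$$\|\delta\|_2\le6\lambda_0\sqrt s/c_{\min},\qquad\|\delta\|_1\le24\lambda_0s/c_{\min}=R.$$

Condition on $I_1$, and work on this event. Clipping cannot increase the distance to $g^*$. By Lemma 1 and the choice of $m$, some $h_0\in\mathcal H$ therefore satisfies $\|h_0-g^*\|_{L^2}\le\zeta/2$.

Put $u=s\log n/N_0$. By enlarging the constant in the sample-size condition, we can make $u/\zeta^4$ as small as we wish. Moreover,

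$$\|\delta\|_2^2\le Cu\le1,\qquad\frac{m\log n}{N_0}\le u+\frac{Cu^2}{\zeta^2}\le1 .$$

Step 3 minimizes the average of $h(X_i)^2-2h(X_i)r_i^2$ over $I_2$. These variables have sub-exponential norm at most $C$. Since $\mathbb E[r_i^2\mid X_i]=g^*(X_i)+(X_i^T\delta)^2$, their mean is

$$\|h-g^*\|_{L^2}^2-\|g^*\|_{L^2}^2-2\,\mathbb E\big[h(X)(X^T\delta)^2\big].$$

The last term is at most $C\|\delta\|_2^2$ in absolute value.

Apply Bernstein's inequality with a union bound over the at most $(2n+1)^m$ members of $\mathcal H$. Comparing $\hat h$ with $h_0$, we get with probability at least $1-2/n$

$$\|\hat h-g^*\|_{L^2}^2\le\frac{\zeta^2}4+Cu+C\sqrt{u+\frac{Cu^2}{\zeta^2}}\le\zeta^2 .\qquad∎$$

### A.3 Proof of Lemma 3

Put $\Lambda_i(y,\xi)=f_i(y-b\xi)/\bar f_i(y)$. Then

$$\frac{dP_\kappa}{dP_0}=\mathbb E_\beta\prod_{i=1}^N\Lambda_i(y_i,X_i^T\beta/b).$$

Let $\beta,\beta'$ be independent and uniform on $\mathcal B_\kappa$, and let $O$ be the number of nonzero coordinates that they share. Then $O\sim\mathrm{Binomial}(ka,1/B)$. Given $\beta$ and $\beta'$, the variables $\xi=X_i^T\beta/b$ and $\xi'=X_i^T\beta'/b$ are jointly standard normal with correlation $\rho=O/(ka)\in[0,1]$.

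For each $y$, the function $\Lambda_i(y,\cdot)$ has Gaussian mean 1. Let $c_l(y)$ be its coefficients in the orthonormal Hermite basis. Then

$$\mathbb E[\Lambda_i(y,\xi)\Lambda_i(y,\xi')]=1+\sum_{l\ge1}\rho^lc_l(y)^2\le1+\rho\operatorname{Var}\Lambda_i(y,\xi).$$

Integrate against $\bar f_i$. By (6), the result is at most $1+\rho Kb^2=1+K\tau^2O$.

Observations are independent under $P_0$, so the second moment is at most

$$\mathbb E\,e^{KN\tau^2O}\le\big(1+e^{KN\tau^2}/B\big)^{ka}.\qquad∎$$

### A.4 Proof of Lemma 4

Write $\|u\|_*^2=\int u^2/\phi$. Direct integration gives

$$\|\phi'(\cdot-h)\|_*^2=(1+h^2)e^{h^2}\le e^{2h^2}.$$

Using $(v+h)^2/2\le v^2+h^2$ and $\sigma^2\le1/2$, we also have

$$\|\phi_\sigma'(\cdot-h)\|_*^2\le\frac{e^{h^2}}{\sqrt{2\pi}\,\sigma^6}\int v^2e^{-v^2/(2\sigma^2)}\,dv=\sigma^{-3}e^{h^2}.$$

Since $p\sigma^{-3/2}=\alpha$, it follows that

$$\|f'(\cdot-h)\|_*\le(1-p+\alpha)e^{h^2}. \tag{A.1}$$

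**Part (a).** Integrating (A.1) gives $\|f(\cdot-h)-f\|_*\le\frac32|h|e^{h^2}$. Also, $\bar f\ge(1-p)\phi_{\sqrt{1+b^2}}\ge\phi/2$. The left side of (6), minus 1, is therefore

$$\int\frac{\operatorname{Var}f(y-b\xi)}{\bar f(y)}\,dy\le2\,\mathbb E\|f(\cdot-b\xi)-f\|_*^2\le\frac92b^2(1-4b^2)^{-3/2}\le13b^2 .$$

**Part (b).** By (A.1) and $f\ge(1-p)\phi$, the Fisher information of $f$ satisfies

$$J=\int\frac{f'^2}f\le\frac{(1-p+\alpha)^2}{1-p}\le1+3\alpha .$$

Reveal the offsets to the estimator. The sample then carries information $J$ about $t$, and the prior $\Pi$ has Fisher information $\pi^2/T^2=\alpha$.

The van Trees inequality [8] applies to a regular model and an absolutely continuous prior density that vanishes at the endpoints of its support. It states that the Bayes squared error is at least the reciprocal of the sum of the mean sample information and the prior information. Here this bound is at least $1/(1+4\alpha)\ge1-4\alpha$.

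Apply it to $\hat t$ clipped to $[-T,T]$. The squared error of the clipped estimator is at most $\min\{(\hat t-t)^2,4T^2\}$, and $4T^2\le40/\alpha$. ∎
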